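\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Nearly minimax portfolio optimization and the limits of Bennett-type inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider minimizing the worst-case probability that a portfolio of $n$ independent investments misses a target, given only the mean, variance and floor of each return. A portfolio derived from Bennett's inequality can attain an arbitrarily small fraction of the optimal exponent. We give a randomized polynomial-time algorithm that comes within a factor $O(n^{11})$ of the minimax probability, however small that probability is. For known discrete distributions the factor is $O(n)$. In both settings a factor $n^{1/9}$ is NP-hard to achieve. Thus, unless $\mathrm{NP}=\mathrm{RP}$, the best additive error in the exponent attainable in polynomial time has order exactly $\log n$. We also prove that, unless $\mathrm{P}=\mathrm{NP}$, no efficiently computable refinement of Bennett's inequality for heterogeneous summands is sharp up to a constant factor.
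\end{abstract}

\section{Introduction}

This article asks how close one can come to the safest portfolio when only second-order information is available. The returns $X_1,\ldots,X_n$ are independent, and $n\geq2$. Return $i$ has mean $\mu_i$, variance $\sigma_i^2>0$ and floor $L_i$, with $s_i=\mu_i-L_i>0$. A portfolio is a vector $\alpha\geq0$ whose entries sum to one. For a target $\tau$, put
\[
\Phi(\alpha)=\sup\Pr(\alpha\cdot X\leq\tau),\qquad \Phi^*=\inf_\alpha\Phi(\alpha),
\]
where the supremum runs over all independent returns with these data. This is a distribution-free form of Roy's safety-first problem \cite{Roy52}.

The usual approach is to minimize a concentration bound in place of $\Phi$. Jebara \cite{Jeb18} does so with the following refinement of Bennett's inequality \cite{Ben62}, and minimizes each factor in closed form.

\begin{thm}[Jebara, 2018]
\label{thm:jebara}
If $\lambda_i\geq0$ and $\alpha_i=\lambda_i/\sum_j\lambda_j$, then
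\[
\Phi(\alpha)\leq\prod_{i=1}^n e^{-\lambda_i(\mu_i-\tau)}\left(1+\frac{\sigma_i^2}{s_i^2}\left(e^{\lambda_is_i}-1-\lambda_is_i\right)\right).
\]
\end{thm}

Exponential bounds omit factors of the kind identified by Talagrand \cite{Tal95}. A stronger comparison is due to Bentkus \cite{Ben04}; see also \cite{Pin14}. Appendix~\ref{sct:bentkus} recalls its proof.

\begin{thm}[Bentkus, 2004]
\label{thm:bentkus}
Let $X_i^\circ$ be independent two-valued variables with mean $\mu_i$, variance $\sigma_i^2$ and lower value $L_i$. For every $h>\tau$,
\[
\Phi(\alpha)\leq\frac{\E(h-\alpha\cdot X^\circ)_+^2}{(h-\tau)^2}.
\]
\end{thm}

These theorems certify a portfolio, but they do not compare it with the best one. The same holds for the convex approximations of Nemirovski and Shapiro \cite{NS06}. When the distributions are known, the scenario method \cite{CC05} does give a comparison, using a number of samples of order $n$ divided by the shortfall probability. That number can be exponential in the input length. Faster rare-event methods rely on concentration or regularity assumptions on the tails \cite{NS06b,BZZ20,CDLS26}. Daskalakis et al.\ \cite{DDDMS14} give an approximation scheme for Bernoulli returns, but its error is additive, so it does not address very small probabilities.

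As for the limits of tail bounds, exact computation is known to be hard for multivariate moment problems \cite{BP05} and for weighted Bernoulli sums \cite{KRT00}. The latter can nevertheless be approximated to any relative accuracy \cite{Dye03,GKMSVV11}. For independent non-negative summands with only their means prescribed, Ling \cite{Lin26} recently proved Samuels' explicit formula for the best bound. One might hope for a similar formula with variances and ceilings, at least up to a constant factor.

This article determines, up to the value of the exponent of $n$, how well the portfolio problem can be solved efficiently. A factor polynomial in $n$ is attainable, with no dependence on the data or on $\Phi^*$, and some polynomial factor is unavoidable. We know of no earlier result of either kind for this problem. We also show that the best Bennett-type bound for a single sum is NP-hard to approximate within any constant. All inputs are rational numbers written in binary, and running times refer to their total length.

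Section~\ref{sct:algorithm} gives the algorithm. Section~\ref{sct:examples} shows that the two classical bounds do not give the right exponent even for $n=2$. Section~\ref{sct:hardportfolio} proves the lower bound for portfolios and Section~\ref{sct:hardbennett} proves the one for tail inequalities. After the conclusions, three appendices supply auxiliary results.

\section{Optimizing the shortfall probability}
\label{sct:algorithm}

We first normalize the data. For $0<p<1$, let $\cU(p)$ be the class of random variables with $U\leq1$ and $\E U=\E U^2=p$. Set
\[
w_i=s_i+\frac{\sigma_i^2}{s_i},\quad p_i=\frac{\sigma_i^2}{\sigma_i^2+s_i^2},\quad U_i=1-\frac{X_i-L_i}{w_i},\quad \theta_i=1-\frac{\tau-L_i}{w_i}.
\]
Then $X_i$ is admissible exactly when $U_i\in\cU(p_i)$, and $\tau-X_i=w_i(U_i-\theta_i)$. For $b\geq0$ define
\[
G(b,t)=\sup\{\Pr(b\cdot U\geq t): U_i\in\cU(p_i)\text{ independent}\}.
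\]
Thus $\Phi(\alpha)=G(b,b\cdot\theta)$ whenever $b$ is a positive multiple of $(\alpha_iw_i)_i$. Every pair $(p,\theta)$ occurs, as one sees by taking $X_i=\theta_i-U_i$ and $\tau=0$. Moreover, $b_i(U_i-p_i)$ ranges over all centered variables with a given variance and ceiling. So $G$ is also the best possible bound in Bennett's heterogeneous setting.

Every $U\in\cU(p)$ satisfies
\begin{equation}
\label{eq:cheb}
\Pr(U\geq u)\leq p/u^2\qquad(u>0).
\end{equation}
Conversely, for $\sqrt p\leq u\leq1$ the class contains the law
\begin{equation}
\label{eq:three}
\Pr(U=\pm u)=\frac{p}{u^2}\cdot\frac{1\pm u}{2},\qquad \Pr(U=0)=1-\frac p{u^2}.
\end{equation}
For $u=1$ this is the Bernoulli law. We write $\xi_i$ for independent Bernoulli$(p_i)$ variables. They correspond to $X_i^\circ$, and Theorem~\ref{thm:bentkus} becomes
\begin{equation}
\label{eq:bentkus}
G(b,t)\leq\frac{\E(b\cdot\xi-h)_+^2}{(t-h)^2}\qquad(h<t).
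\end{equation}

We start with known distributions. An \emph{explicit mixture} is the average $\nu$ of a list of product laws on $\mathbb{R}^n$, each marginal being given by its finitely many rational values and probabilities. Write $\nu[b]=\nu\{y:b\cdot y\geq0\}$. For known independent returns, take $\nu$ to be the law of $(\tau-X_i)_i$; then $\nu[\alpha]$ is the shortfall probability.

\begin{thm}
\label{thm:known}
There is a randomized polynomial-time algorithm which, given an explicit mixture $\nu$, returns a vector $\hat b>0$ such that, with probability at least $2/3$,
\[
\nu[\hat b]\leq384(n+1)\min_{b\geq0}\nu[b].
\]
\end{thm}

The main theorem allows every distribution consistent with the data.

\begin{thm}
\label{thm:main}
There is a randomized polynomial-time algorithm which, given $\tau$ and $(\mu_i,\sigma_i^2,L_i)_{i\leq n}$, returns a portfolio $\hat\alpha$ and a number $\hat\Phi\geq\Phi(\hat\alpha)$ such that, with probability at least $2/3$,
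\[
\hat\Phi\leq Cn^{10}(\log n)\,\Phi^*.
\]
Here $C$ is an absolute constant.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
We solve a scenario program with exponentially many scenarios, but generate only polynomially many of them.

\emph{The scenario program.} Fix $\Lambda\geq1$. Let $\Pi$ be a Poisson process on $\mathbb{R}^n\times[0,\Lambda]$ whose intensity is $\nu$ times Lebesgue measure. We call the last coordinate time. Consider the polyhedron
\[
P(\Pi)=\{b: b_i\geq1\text{ for all }i,\ \ b\cdot y\leq-1\text{ for all }(y,s)\in\Pi\}.
\]
If it is non-empty, let $b(\Pi)$ be its lexicographically smallest point.

The analysis of $b(\Pi)$ follows the standard sampling argument \cite{Cla95,CC05}. Call $z\in\Pi$ essential if $b(\Pi\setminus z)$ exists and violates the constraint of $z$. Let $Q$ be the convex set of vectors $b\geq\mathbf1$ that are lexicographically smaller than $b(\Pi)$, or of all $b\geq\mathbf1$ if $P(\Pi)$ is empty. No point of $Q$ satisfies all constraints. By Helly's theorem, some set of at most $n+1$ constraints already excludes all of $Q$. An essential $z$ belongs to this set, because $b(\Pi\setminus z)$ lies in $Q$ and satisfies every other constraint. Mecke's formula therefore gives
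\[
\Lambda\,\E\bigl[\nu\{y:b(\Pi)\cdot y>-1\};\,P(\Pi)\neq\emptyset\bigr]
=\E\,\#\{\text{essential points}\}\leq n+1.
\]

Let $b^*$ attain $\nu^*=\min\nu[b]$. With probability at least $1-\Lambda\nu^*$, all points of $\Pi$ satisfy $b^*\cdot y<0$. In that event a large multiple of a small positive perturbation of $b^*$ lies in $P(\Pi)$. Hence, if $\Lambda\nu^*\leq1/8$, then with probability at least $3/4$,
\begin{equation}
\label{eq:scenario}
P(\Pi)\neq\emptyset\quad\text{and}\quad\nu[b(\Pi)]\leq8(n+1)/\Lambda.
\end{equation}

\emph{Solving the program.} Each constraint has polynomial bit length. For such a polyhedron, a linear function can be minimized, or emptiness detected, in polynomial time given an oracle that either accepts a rational point or returns a violated constraint \cite[Theorem 6.4.9]{GLS88}. Minimizing the coordinates in turn finds the vertex $b(\Pi)$. It remains to simulate the oracle. We reveal $\Pi$ only as needed, an idea also used for sampling in \cite{MTM14}.

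A query with a coordinate below $1$ is answered at once. For any other query $b$, put $H=\{y:b\cdot y>-1\}$. If a previously returned point lies in $H$, return it again. Otherwise inspect the uninspected part of $H\times[0,\Lambda]$ in order of increasing time. Stop at the first point of $\Pi$ and return it; if there is none, accept $b$. The inspected region is a union of sets $H\times[0,s]$, at most one per query, so membership in it is easy to test. It contains no points of $\Pi$ other than those returned.

The process $\Pi$ consists of independent Poisson clocks, one for each atom of $\nu$, and each clock has been inspected on an initial interval. By lack of memory, $\Pi$ is conditionally Poisson on the uninspected region. Theorem~\ref{thm:sampler} supplies a number $v\in[\nu(H),3\nu(H)]$ and a trial that outputs each $y\in H$ with probability exactly $\nu\{y\}/v$. We can therefore simulate the new inspection by running trials at the times of a fresh Poisson process of rate $v$, and discarding outputs that fall in the previously inspected region.

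The intensity of the region newly inspected in one query is stochastically at most an exponential variable of mean one. In query $r$, the expected number of discarded outputs is thus at most $r-1$. Each trial produces an output with probability at least $1/3$, so the expected number of trials is at most $3r$. This bound does not depend on $\Lambda$.

Arrival times are only compared with $\Lambda$ and with the stopping times of earlier queries. Given the past, each has density at most $v\leq3$, so polynomially many bits decide all comparisons with high probability. We may thus impose a time limit polynomial in the input length and $\log\Lambda$, at the cost of an additional failure probability of $1/12$.

\emph{Choosing $\Lambda$.} Let $\beta>0$ be a lower bound on the atoms of $\nu$, of polynomial bit length. Run the procedure for $\Lambda=1,2,4,\ldots$, up to the first value exceeding $8(n+1)/\beta$. Add $\mathbf1$ to the resulting candidates. Estimate $\nu[b]$ for each candidate within a factor $3$ by Theorem~\ref{thm:sampler}, and return the one with the smallest estimate.

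If $\nu^*>1/8$, any answer is acceptable. If $0<\nu^*\leq1/8$, one run has $1/16<\Lambda\nu^*\leq1/8$, and \eqref{eq:scenario} gives a candidate of value at most $128(n+1)\nu^*$. If $\nu^*=0$, then \eqref{eq:scenario} for the last run gives a candidate of value below $\beta$, hence zero. In each case the failure probability is at most $1/4+1/12=1/3$.
\end{proof}

To prove Theorem~\ref{thm:main}, we replace the worst case by one explicit mixture that serves for all portfolios. Let $\mathcal D_i$ be the set of $u\in\{1,\frac12,\frac14,\ldots\}$ with $u^2\geq p_i$. Let $W_i$ be independent of $\xi$, take values in $\mathcal D_i\cup\{0\}$, and satisfy $\Pr(W_i\geq u)=p_i/u^2$ for $u\in\mathcal D_i$. Rounding $x$ up to $\mathcal D_i$ shows that
\begin{equation}
\label{eq:envelope}
\Pr(W_i\geq x)\geq\tfrac14\min(1,p_i/x^2)\qquad(0<x\leq1).
\end{equation}

\begin{thm}
\label{thm:surrogate}
For $b\geq0$ and real $t$, put
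\[
B_i=\Pr\Bigl(b_iW_i+\sum_{j\neq i}b_j\xi_j\geq t\Bigr),\qquad B=\sum_{i=1}^nB_i.
\]
Then $G(b,t)\leq2^9n^7B$ and $B\leq Cn^2(\log n)\,G(b,t)$ for an absolute constant $C$.
\end{thm}

\begin{proof}
Relabel so that $b_1\geq\cdots\geq b_n$, and fix admissible $U_1,\ldots,U_n$. Call $j$ low if $U_j\leq1/n$, high if $U_j>1-1/n$, and intermediate otherwise. Let $\zeta_j$ be the indicator that $j$ is high, and let $Z_j=\min(1,n(U_j)_+)$. By \eqref{eq:cheb} and \eqref{eq:envelope}, for all real $x$,
\[
\Pr(Z_j\geq x)\leq4n^2\Pr(W_j\geq x),\qquad
\Pr(\zeta_j\geq x)\leq(1-1/n)^{-2}\Pr(\xi_j\geq x).
\]
For $i<k\leq n+1$ define
\[
A_{ik}=b_iZ_i+\sum_{j<k,\ j\neq i}b_j\zeta_j,\qquad T_k=\sum_{j\geq k}b_j\xi_j,
\]
with $\xi$ independent of $U$. Replacing the variables one at a time, and using $(1-1/n)^{-2n}\leq16$, gives
\begin{equation}
\label{eq:replace}
\Pr(A_{ik}+T_k\geq t)\leq64n^2B_i.
\end{equation}

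Let $k$ be the first intermediate index, or $n+1$ if there is none. If $k\geq2$, then
\begin{equation}
\label{eq:prefix}
\sum_{j<k}b_jU_j\leq A_{ik}\quad\text{for some }i<k.
\end{equation}
Indeed, take the low index $i<k$ that maximizes $b_i(U_i)_+$, or take $i=1$ if all these indices are high. The case $k=n+1$ therefore contributes at most $64n^2B$ to $\Pr(b\cdot U\geq t)$.

Now fix $k\leq n$. For $0<u<1$ and real $x$ we have
\begin{equation}
\label{eq:slack}
\Pr\Bigl(\sum_{j>k}b_jU_j\geq x+(1-u)b_k\Bigr)\leq\frac{n^2}{(1-u)^2}\Pr(T_{k+1}\geq x).
\end{equation}
This is trivial if $x\leq0$ or $b_k=0$. Otherwise it follows from \eqref{eq:bentkus} with $h=x$, because $T_{k+1}\leq nb_k$. An intermediate value satisfies $u(1-u)\geq1/(2n)$, so
\[
\E\bigl[(1-U_k)^{-2};\,k\text{ intermediate}\bigr]\leq4n^2\E U_k^2=4n^2p_k.
\]
Condition on $U_1,\ldots,U_k$ and apply \eqref{eq:slack} with $u=U_k$ and $x=t-A_{ik}-b_k$. The contribution of a fixed pair $(i,k)$ in \eqref{eq:prefix} is at most
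\[
4n^4p_k\Pr(A_{ik}+b_k+T_{k+1}\geq t)\leq4n^4\Pr(A_{ik}+T_k\geq t)\leq256n^6B_i.
\]
For $k=1$ the same argument, with $0$ in place of $A_{ik}$, gives $4n^4\Pr(b\cdot\xi\geq t)$. This is at most $4n^4B$, since $W_1$ stochastically dominates $\xi_1$. Summing over $i$ and $k$ proves the first inequality.

For the second, it suffices to show $B_i=O(n\log n)\,G(b,t)$. Put $R=t-\sum_{j\neq i}b_j\xi_j$. When $0<R\leq b_i$, let $u(R)$ be the least $u\in\mathcal D_i$ with $b_iu\geq R$. Then
\[
B_i=\Pr(R\leq0)+\sum_{u\in\mathcal D_i}\frac{p_i}{u^2}\Pr(0<R\leq b_i,\ u(R)=u).
\]
The first term is at most $G(b,t)$. Each other term is at most $2G(b,t)$, as one sees by giving $U_i$ the law \eqref{eq:three}.

We bound the number of non-zero terms by a form of Goemans' lemma \cite{Rad92}. List the values of $u(R)$ that occur in decreasing order, keep the first, third, fifth and so on, and choose a value of $R$ for each. This gives $r$ positive numbers, each more than twice the next. Their $2^r$ subset sums are distinct. Each sum has the form $a_0t-\sum_{j\neq i}a_jb_j$, with all coefficients in $\{0,\ldots,r\}$. Hence $2^r\leq(r+1)^n$, so $r=O(n\log n)$. There are at most $2r$ non-zero terms.
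\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\nu$ be the average over $i$ of the laws of
\[
(\xi_1,\ldots,\xi_{i-1},W_i,\xi_{i+1},\ldots,\xi_n)-\theta.
\]
Since $|\mathcal D_i|=O(1+\log(1/p_i))$, this is an explicit mixture of polynomial size. Theorem~\ref{thm:surrogate} with $t=b\cdot\theta$ has $B=n\nu[b]$. Obtain $\hat b$ from Theorem~\ref{thm:known}, and take $\hat\alpha_i$ proportional to $\hat b_i/w_i$. Let $v$ be the estimate of $\nu[\hat b]$ from Theorem~\ref{thm:sampler}, and put $\hat\Phi=2^9n^8v$. Then $\hat\Phi\geq\Phi(\hat\alpha)$ always. With probability at least $2/3$,
\[
\hat\Phi\leq2^9n^7\cdot3\cdot384(n+1)\min_b n\nu[b]=O(n^{10}\log n)\,\Phi^*.\qedhere
\]
\end{proof}

Since $\hat\Phi$ is always a valid bound, repeating the algorithm and keeping the smallest $\hat\Phi$ makes the failure probability exponentially small.

\section{Comparisons with the classical bounds}
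\label{sct:examples}

For two investments, Theorem~\ref{thm:main} loses an absolute constant. The classical bounds can lose a power of the probability.

Fix an integer $k\geq2$. Take two investments with mean $1$, floor $0$ and variances $\eps$ and $\eps^k$, and let $\tau=1-1/(k+2)$. As $\eps\to0$, the minimizers in Theorem~\ref{thm:jebara} are $\lambda_i=\log(1/\sigma_i^2)+O_k(1)$. The weight of the second investment therefore tends to $k/(k+1)$, which is below $\tau$. Now $X_2^\circ\leq1+\eps^k$, so for small $\eps$ the portfolio misses its target whenever $X_1^\circ=0$. Investing everything in the second asset does much better, by Chebyshev's inequality:
\[
\Phi(\alpha)\geq\frac{\eps}{1+\eps},\qquad \Phi^*\leq(k+2)^2\eps^k.
\]
In the limit, this portfolio attains at most the fraction $1/k$ of the optimal exponent.

For Bentkus' bound, take $b=(1,2)$, $p=(\eps,\eps^3)$ and $t=1+\eps$, with $\eps\leq1/2$. The right side of \eqref{eq:bentkus} is at least $\eps/16$ for every $h<t$. To see this, use the event $\xi_1=1$ when $h\leq1-\eps$, and the event $\xi_2=1$ otherwise. On the other hand, $U_1+2U_2\geq t$ requires either $U_2\geq1/4$, or both $U_1\geq1/2$ and $U_2\geq\eps/2$. By \eqref{eq:cheb}, $G(b,t)\leq16\eps^3+16\eps^2$. The bound thus captures at most half of the exponent as $\eps\to0$.

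\section{Hardness of portfolio optimization}
\label{sct:hardportfolio}

The polynomial losses in Section~\ref{sct:algorithm} cannot be removed.

\begin{thm}
\label{thm:hardportfolio}
Given the data of a portfolio problem and a rational $\phi>0$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(i)] $\Phi^*\leq\phi$;
\item[(ii)] $\Pr(\alpha\cdot X^\circ\leq\tau)>3n^{1/9}\phi$ for every portfolio $\alpha$.
\end{enumerate}
\end{thm}

The probability in (ii) is at most $\Phi(\alpha)$, and Theorem~\ref{thm:sampler} estimates it within a factor $3$. So a portfolio within a factor $n^{1/9}$ of optimal would distinguish the cases. This applies both to the minimax problem and to the problem with known two-valued returns.

This proof and the next use the following choice of parameters. Write $c(J)=\sum_{i\in J}c_i$, and similarly for other vectors. Given positive integers $c_1,\ldots,c_n,D$ and numbers $M\geq1$ and $0<\gamma<1$, suppose that
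\begin{equation}
\label{eq:eps}
\eps=\left(\frac{\gamma^2}{2M}\right)^n,\qquad p_i\leq M\eps^{c_i}.
\end{equation}
Then $\sum_ip_i\leq\gamma^2/2$. We call $c_i$ the cost of $i$. For admissible $U$, let $J=\{i:U_i>\gamma\}$. A union bound and \eqref{eq:cheb} give
\begin{equation}
\label{eq:cost}
\Pr(c(J)>D)\leq2^n(M/\gamma^2)^n\eps^{D+1}=\eps^D.
\end{equation}
Also, for $b\geq0$,
\begin{equation}
\label{eq:drop}
\sum_{i\in J}b_iU_i\geq b\cdot U-\gamma\sum_ib_i.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:hardportfolio}]
We reduce from 3SAT. Apply Theorem~\ref{thm:system} to a formula, padded so that its size parameter $k$ is large. We obtain constraints $x(e)=0$ or $x(e)\leq0$ on triples $e\subset\{1,\ldots,m\}$. Some inequalities are marked soft, one soft inequality $e_0$ is distinguished, and there are two thresholds $K$ and $K'$.

\emph{The investments.} We encode the constraints in a subset-sum equation, using the device of actual and dummy elements from \cite{GJ79}. Create investments $j$ and $\bar j$ for each unknown, one investment for each constraint, and two more called $*$ and $\bar*$. Their costs, and the number $D$, have the following digits in base $3nm^3+1$. Here $e^{(r)}=\sum_{j\in e}j^r$.
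\[
\begin{array}{c|ccccccc}
j&1&0&0&1&j&j^2&j^3\\
\bar j&1&0&0&0&j&j^2&j^3\\
e&0&1&0&0&3m-e^{(1)}&3m^2-e^{(2)}&3m^3-e^{(3)}\\
{*}&0&0&1&0&0&0&0\\
\bar{*}&0&0&1&3&0&0&0\\ \hline
D&3&1&1&3&3m&3m^2&3m^3
\end{array}
\]
Subset sums produce no carries, and three numbers are determined by their first three power sums. Hence the sets of cost $D$ are exactly the following two for each constraint $e$:
\[
\{e,*\}\cup\{j:j\in e\},\qquad\{e,\bar*\}\cup\{\bar j:j\in e\}.
\]
Denote their indicator vectors by $y_e$ and $\bar y_e$. The difference $y_e-\bar y_e$ is a fixed linear function of the indicator $\mathbf1_e\in\mathbb{R}^m$, because $\mathbf1_e$ has coordinate sum $3$.

Let $\mathcal T$ consist of all vectors $\bar y_e$, together with $y_e$ for each equation $e$. Put
\[
\kappa=\frac{2^{-m}}{|\mathcal T|},\qquad
\theta=\frac1{|\mathcal T|}\sum_{y\in\mathcal T}y+\kappa(y_{e_0}-\bar y_{e_0}).
\]
Take $M=K'$, $\gamma=\kappa/(32m\sum_ic_i)$ and $\eps$ as in \eqref{eq:eps}. Set $p_i=M\eps^{c_i}$ if $i$ is $\bar*$ or a constraint that is not soft, and $p_i=\eps^{c_i}$ otherwise. The costs are polynomially bounded, so all data have polynomial bit length. The product of the $p_i$ over a set of cost $D$ equals $\eps^D$ for $y_e$ with $e$ soft. For every other such set it is at least $K'\eps^D$.

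\emph{Satisfiable formulas.} Take $x$ from Theorem~\ref{thm:system}(i). Let $b_j=c_j+x_j/(8m)$ for $1\leq j\leq m$, and $b_i=c_i$ for the other investments. Then $7/8\leq b_i\leq2c_i$, and $|b(J)-c(J)|\leq1/8$ for every $J$. Moreover,
\[
b\cdot\bar y_e=D,\qquad b\cdot y_e=D+\frac{x(e)}{8m},\qquad b\cdot\theta=D+\frac{\kappa}{8m}.
\]
Suppose $b\cdot U\geq b\cdot\theta$ and $c(J)\leq D$. By \eqref{eq:drop},
\[
b(J)\geq\sum_{i\in J}b_iU_i>D.
\]
So $c(J)=D$, and $J$ has indicator $y_e$ for one of the at most $K$ violated soft constraints. Furthermore $\sum_{i\in J}b_i(1-U_i)<1/8$, so all five $U_i$ with $i\in J$ are at least $1/2$. By \eqref{eq:cheb} and \eqref{eq:cost},
\[
\Phi^*\leq\phi:=(4^5K+1)\eps^D.
\]

\emph{Unsatisfiable formulas.} Fix any $b\geq0$. Let $F$ be the family of vectors $y_e$ and $\bar y_e$ that lie in the half-space $b\cdot y\geq b\cdot\theta$. We claim that $F$ has at least $K'$ members, or has a member other than the $y_e$ with $e$ soft.

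Suppose not. Delete $e_0$ and the soft constraints with $y_e\in F$. By Theorem~\ref{thm:system}(ii), the remaining constraints imply $x(e_0)\leq0$. Farkas' lemma gives
\[
\mathbf1_{e_0}=\sum_e\lambda_e\mathbf1_e,
\]
where the sum is over the remaining constraints and $\lambda_e\geq0$ for inequalities. We may take the vectors with non-zero coefficients to be linearly independent. Cramer's rule and Hadamard's inequality then give $|\lambda_e|\leq3^{m/2}\leq2^m$. By linearity,
\[
\theta=\frac1{|\mathcal T|}\sum_{y\in\mathcal T}y+\kappa\sum_e\lambda_e(y_e-\bar y_e).
\]
By the choice of $\kappa$, this is a convex combination of vectors $y_e$ and $\bar y_e$ outside $F$. Each of them satisfies $b\cdot y<b\cdot\theta$, a contradiction.

The claim and $\sum_ip_i\leq1/2$ give
\[
\Pr(b\cdot\xi\geq b\cdot\theta)\geq\sum_{y\in F}\Pr(\xi=y)\geq K'\eps^D/2.
\]
The ratio of this bound to $\phi$ is $\Omega(k^{18})$, while $n=O(k^{161})$. It exceeds $3n^{1/9}$ for large $k$.
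\end{proof}

\section{Hardness of refining Bennett's inequality}
\label{sct:hardbennett}

We now fix the weights and ask only for the tail bound. The Bernoulli tail $\Pr(b\cdot\xi\geq t)$ is easy to approximate. The difficulty lies in deciding which summands should depart from the Bernoulli law.

\begin{thm}
\label{thm:hardbennett}
For every constant $C$, it is NP-hard to approximate $G(b,t)$ within a factor $C$, given $p$, $b$ and $t$. Consequently, unless $\mathrm P=\mathrm{NP}$, no tail bound computable in polynomial time from the means, variances and ceilings of independent summands is always within a constant factor of the best possible bound.
\end{thm}

\begin{proof}
For every constant $C'$ there is a $\Delta$ such that the independence number of graphs of maximum degree $\Delta$ is NP-hard to approximate within $C'$ \cite{AFWZ95}. Take such a graph with $m\geq4$ vertices and independence number $\iota$. We construct an instance with $n=2m$ and
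\begin{equation}
\label{eq:independent}
\tfrac14m^2\eps^D\iota\leq G(b,t)\leq37m^2\eps^D\iota.
\end{equation}
The constants do not depend on $\Delta$, so this proves the theorem.

Color the vertices greedily with colors $1,\ldots,\Delta^2+1$, so that vertices at distance one or two have different colors. Number them $1,\ldots,m$ so that the color $\chi(r)$ is non-decreasing. Let $N_r$ be the set of neighbors $j>r$ of $r$, and let $R_r=N_r\cup\{r\}$. Each vertex $r$ gives a summand $r$ and an auxiliary summand $r'$. Put
\[
b_r=m^{2r},\qquad c_r=r\,m^{2\chi(r)},\qquad t=4\sum_{r=1}^mb_r,\qquad D=3\sum_{r=1}^mc_r,
\]
\[
b_{r'}=t-b(N_r)-b_r/m,\qquad c_{r'}=D-c(R_r).
\]
Use \eqref{eq:eps} with $M=1$, $\gamma=1/(2\sum_ib_i)$ and $p_i=\eps^{c_i}$. For fixed $\Delta$ the data have polynomial bit length.

\emph{Lower bound.} Let $I$ be a maximum independent set. For $r\in I$, give $U_r$ the law \eqref{eq:three} with $u=1/m$. Let all other summands be Bernoulli. For each $r\in I$, consider the event that $U_r=1/m$, that $U_i=1$ on $N_r\cup\{r'\}$, and that all other coordinates vanish. These events are disjoint, and $b\cdot U=t$ on each. Since $N_r$ avoids $I$, each has probability at least
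\[
\tfrac12m^2\eps^D\Bigl(1-m^2\sum_ip_i\Bigr)\geq\tfrac14m^2\eps^D.
\]

\emph{Upper bound.} Fix admissible $U$, and suppose $b\cdot U\geq t$ and $c(J)\leq D$. By \eqref{eq:drop}, $\sum_{i\in J}b_iU_i\geq t-1/2$. The weights are integers, so $b(J)\geq t$. Thus $J$ contains an auxiliary summand $r'$. It contains only one, since each costs at least $2D/3$. The set $J_0=J\setminus\{r'\}$ satisfies
\begin{equation}
\label{eq:two}
b(J_0)\geq b(N_r)+b_r/m,\qquad c(J_0)\leq c(R_r).
\end{equation}

We show that $J_0=R_r$. Otherwise, let $j$ be the largest element of their symmetric difference. If $j\in R_r$, the first inequality in \eqref{eq:two} fails, because $\sum_{i<j}b_i<b_j/m$. Suppose $j\in J_0$. At most one element of $R_r$ below $j$ has color $\chi(j)$, and its cost is at most $c_j-m^{2\chi(j)}$. The elements of lower colors have total cost less than $m^{2\chi(j)}$. So the second inequality fails.

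It follows that $b(J)=t+b_r(1-1/m)$, and therefore
\[
\sum_{i\in J}b_i(1-U_i)\leq b_r\Bigl(1-\frac1m\Bigr)+\frac12\leq b_r\Bigl(1-\frac1{2m}\Bigr).
\]
All terms on the left are non-negative. Hence
\begin{equation}
\label{eq:event}
U_r\geq\frac1{2m},\qquad U_{r'}\geq\frac12,\qquad U_j\geq1-m^{-2}\quad(j\in N_r).
\end{equation}
Put $\rho_j=\E[U_j^2;\,U_j<1-m^{-2}]/p_j$, which lies in $[0,1]$. Markov's inequality gives
\[
\Pr(U_j\geq1-m^{-2})\leq\frac{(1-\rho_j)p_j}{(1-m^{-2})^2},\qquad
\Pr\Bigl(U_r\geq\frac1{2m}\Bigr)\leq(4m^2\rho_r+2)p_r.
\]
Sum the probabilities of \eqref{eq:event} over $r$, use $(1-m^{-2})^{-2m}\leq2$, and add \eqref{eq:cost}. This yields
\[
\Pr(b\cdot U\geq t)\leq\eps^D\Bigl(1+16m+32m^2\sum_r\rho_r\prod_{j\in N_r}(1-\rho_j)\Bigr).
\]
Finally, mark each vertex $r$ independently with probability $\rho_r$. The marked vertices with no marked larger neighbor form an independent set, and the last sum is its expected size. That sum is thus at most $\iota$, which proves \eqref{eq:independent}.
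\end{proof}

\section{Conclusions}

For independent investments with given means, variances and floors, the minimax shortfall exponent can be attained in polynomial time up to an additive $O(\log n)$. Unless $\mathrm{NP}=\mathrm{RP}$, this order cannot be improved. Unless $\mathrm P=\mathrm{NP}$, every efficiently computable Bennett-type inequality is loose by an unbounded factor on heterogeneous data.

The powers of $n$ are not matched. The lower bound is $1/9$, while the upper bound is $1$ for known distributions and $10+o(1)$ for moment data. The last is too large for the guarantee to be useful at ordinary confidence levels. The hard instances also use variances on exponentially different scales, so sharper guarantees remain possible when the investments are comparable.

\appendix

\section{Sampling from a half-space}
\label{sct:sampler}

The following is the rounded dynamic program used to count knapsack solutions \cite{Dye03,GKMSVV11}. We include it because the exact output probabilities are needed.

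\begin{thm}
\label{thm:sampler}
Let $\nu$ be an explicit mixture, and let $H$ be $\{y:b\cdot y\geq t\}$ or $\{y:b\cdot y>t\}$, with $b$ and $t$ rational. One can compute in polynomial time a number $v$ with $\nu(H)\leq v\leq3\nu(H)$. If $v>0$, there is a trial, running in expected polynomial time, that outputs each $y\in H$ with probability $\nu\{y\}/v$ and otherwise outputs nothing.
\end{thm}

\begin{proof}
First let $\nu$ be the law of independent $Y_1,\ldots,Y_n$, with all atoms of mass at least $\beta$. Let $f_n$ be the indicator of $[t,\infty)$ or $(t,\infty)$, as appropriate. Obtain $f_{i-1}(x)$ by rounding $\E f_i(x+b_iY_i)$ up to an integer power of $1+1/n$, leaving zero unchanged. Then $v=f_0(0)$ lies between $\nu(H)$ and $(1+1/n)^n\nu(H)$.

Each $f_i$ is non-decreasing and its positive values lie in $[\beta,3]$, so it has $O(n\log(3/\beta))$ jumps. Each jump is at a point $t-\sum_{j>i}b_jy_j$, which has polynomial bit length. So all the $f_i$ can be computed in polynomial time.

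A trial starts at $x=0$. At step $i$ it selects $y_i$ with probability
\[
\Pr(Y_i=y_i)\,f_i(x+b_iy_i)/f_{i-1}(x)
\]
and adds $b_iy_i$ to $x$. With the remaining probability it stops without output. The product of these probabilities telescopes to $\nu\{y\}\mathbf1_H(y)/v$.

For a mixture, let $v$ be the average of the estimates for its components. Select a component with probability proportional to its estimate, and run its trial.
\end{proof}

\section{Linear systems with few violated constraints}
\label{sct:system}

The hardness of minimizing the number of violated linear constraints was studied in \cite{ABSS97,AK98}. We need a version with a polynomial gap and prove it directly. The proof combines fingerprinting \cite{KR87} with consistency of local marginals, as in \cite{SA90}.

\begin{thm}
\label{thm:system}
From a 3SAT formula with $k\geq2$ variables and at most $k$ clauses, one can construct in polynomial time a system of $O(k^{161})$ constraints in $m=O(k^{161})$ unknowns, together with numbers $K\geq1$ and $K'=k^{18}K/12$. Each constraint is $x(e)=0$ or $x(e)\leq0$ for a three-element set $e$. Some inequalities are marked soft, and one soft inequality $e_0$ is distinguished. The following hold.
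\begin{enumerate}
\item[(i)] If the formula is satisfiable, some $x\in\{-1,0,1\}^m$ with $x(e_0)=1$ violates only soft constraints, and at most $K$ of them.
\item[(ii)] Otherwise, every real $x$ with $x(e_0)>0$ that violates only soft constraints violates at least $K'$ of them besides $e_0$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\ell=k^{19}$, and choose a prime $q$ with $k^2\ell^2\leq q\leq2k^2\ell^2$. We use automata that read an assignment one bit at a time. For $a\in\mathbb F_q$, automaton $a$ has state
\[
h_a(w)=\sum_{j\leq i}w_ja^{j-1}\in\mathbb F_q
\]
after reading $w\in\{0,1\}^i$. For each clause there is also a two-state automaton that records whether the clause has been satisfied.

Each automaton, and each ordered pair of automata reading the same bits, defines a graph with layers $0,\ldots,k$. Layer $0$ contains only the initial state. Each vertex before layer $k$ has two outgoing edges, labeled $0$ and $1$. Introduce non-negative flows $z^a$ and $z^{a,b}$ in these graphs, all with a common value $z_0$. Require that $z^{a,b}$ project onto $z^a$ and onto $z^b$, labeled edge by labeled edge. Require also that no flow end in the unsatisfied state of a clause automaton. These equations have total length $O(kq^4)=O(k^{161})$.

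A satisfying assignment gives a $0$--$1$ solution with $z_0=1$ in which every flow is one path. It has at most $K=6kq^2$ non-zero entries.

Now take any solution with $z_0=1$ and fewer than $K'=\ell q^2/2$ other non-zero entries. We show that the formula is satisfiable. By induction on $i$, we construct a probability law $\pi_i$ on $\{0,1\}^i$ and a set $A_i\subset\mathbb F_q$ with $|A_i|\geq q-ik\ell^2/2\geq q/2$, such that for each $a\in A_i$:
\begin{enumerate}
\item[(a)] $h_a$ is injective on the support of $\pi_i$;
\item[(b)] for every automaton $b$, the mass of $z^{a,b}$ on layer $i$ is the image of $\pi_i$ under $(h_a,h_b)$.
\end{enumerate}
For $i=0$ take $A_0=\mathbb F_q$.

Given stage $i$, let $w$ lie in the support of $\pi_i$, and let $d$ be a bit. For $a\in A_i$, the only state of positive mass in $z^{a,b}$ with first component $h_a(w)$ is $(h_a(w),h_b(w))$. The flow leaving it with label $d$ therefore equals the flow of $z^a$ leaving $h_a(w)$ with label $d$. If $b\in A_i$ too, the same argument applies to the second component. So this amount does not depend on $a\in A_i$; call it $\pi_{i+1}(wd)$. This defines a probability law for which (b) holds at layer $i+1$ for all $a\in A_i$.

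By (a), distinct strings in the support of $\pi_{i+1}$ use distinct edges of $z^{a,b}$, for every $a\in A_i$ and $b\in\mathbb F_q$. There are at least $q^2/2$ such pairs, so the support has fewer than $\ell$ elements. Two distinct strings of length $i+1$ have the same value of $h_a$ for fewer than $k$ elements $a$. Removing at most $k\ell^2/2$ elements from $A_i$ therefore restores (a) and completes the induction. At layer $k$, property (b) for the clause automata shows that every string in the support of $\pi_k$ satisfies the formula.

It remains to put the system in the stated form. Add four unknowns $o_1,\ldots,o_4$ and require every three of them to sum to zero, which forces all four to vanish. Each flow equation equates two sums of unknowns. Introducing partial sums reduces it to equations $u=v+w$, $u=v$ or $u=0$. For each flow entry or partial sum $u$, and for $u=z_0$, introduce $u^-$ with $u+u^-+o_1=0$. The three kinds of equation become
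\[
u^-+v+w=0,\qquad u^-+v+o_1=0,\qquad u+o_1+o_2=0.
\]
For each flow entry $z$, and for $z=z_0$, impose $z^-+o_1+o_2\leq0$ and the soft inequality $z+o_1+o_2\leq0$. Let $e_0$ be the soft inequality for $z_0$.

The size grows by a constant factor, and the violated soft constraints correspond to the positive entries. In the solution given by a satisfying assignment, all partial sums are $0$ or $1$, which proves (i). The system is homogeneous, so scaling to $z_0=1$ proves (ii).
\end{proof}

\section{Bentkus' inequality}
\label{sct:bentkus}

We recall the proof of \eqref{eq:bentkus}, following \cite{Ben04}. Let $U\in\cU(p)$ and let $\xi$ be Bernoulli$(p)$. Then
\[
\E(U-h)_+^2\leq\E(\xi-h)_+^2\quad\text{for every real }h.
\]
For $h\leq0$, bound the left side by $\E(U-h)^2$ and use the equality of the first two moments. For $0<h<1$, use $(u-h)_+\leq(1-h)|u|$, which holds for $u\leq1$. For $h\geq1$ both sides vanish. Replacing the coordinates one at a time gives $\E(b\cdot U-h)_+^2\leq\E(b\cdot\xi-h)_+^2$, and Markov's inequality finishes the proof.

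\end{document}
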